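# 1.491 and 1.461 Lower Bounds for Loss-Based Heuristics for the Network Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karpinski and Zelikovsky improved the Berman–Ramaiyer heuristic by a preliminary phase that weighs the gain of a small Steiner tree against its loss. We construct networks that limit this method, however large the examined trees are. With a worst-case order of evaluation, their combined algorithm has performance ratio above 1.491 for all values of its parameters. The greedy limit of their preliminary phase has ratio above 1.461 once trees on six terminals are allowed, and below 1.508 for large enough trees. For the loss-contracting algorithm of Robins and Zelikovsky, we narrow the interval containing the limiting ratio from $[1.2,\,1.55]$ to $[1.301,\,1.508]$. The upper bounds require that all small trees be examined, and not only the shortest ones.

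## 1 Introduction

In the network Steiner tree problem we are given a graph with positive edge lengths $d$ and a set $S$ of terminals. We look for a shortest tree containing $S$, and denote its length by $s$. The performance ratio of a heuristic is the supremum of its output length divided by $s$, over all instances and all choices that the heuristic leaves open.

The heuristic BR$k$ of Berman and Ramaiyer [2] improves a minimum spanning tree of $S$ by trees on at most $k$ terminals. Karpinski and Zelikovsky [10] introduced the *loss* of such a tree, which bounds the harm done by accepting its Steiner points. Their combined algorithm CA$(l,k)$ first selects trees whose gain exceeds their loss. It makes their Steiner points terminals and then runs BR$k$. They proved the ratio 1.757 for CA$(4,4)$.

The same idea later gave the ratio 1.644 [11]. Hougardy and Prömel [8] reached 1.598 by repeating the preliminary phase with a decreasing weight on the loss. The loss-contracting algorithm LCA$k$ of Robins and Zelikovsky [14] approaches $1+\frac{\ln 3}{2}\approx1.55$. Other methods gave $\ln 4+\epsilon\approx 1.386$ [4] and, recently, smaller ratios [6], down to 1.288 [13]. The rectilinear problem, also treated in [10], has an approximation scheme [1], so we consider only networks.

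Much less is known from below. Gröpl, Hougardy, Nierhoff and Prömel [5] proved the lower bounds 1.2 for LCA$k$ and 1.333 for the relative greedy heuristic. The second was raised to 1.385 in [7]. We know of no earlier lower bound for BR$k$ or CA$(l,k)$ that stays away from 1 as the parameters grow.

Here we prove the following.

* The ratio of CA$(l,k)$ exceeds $\frac{5\pi^2}{18}-\frac54>1.491$ for all $l,k\ge 3$. The example uses the freedom in the order of evaluation. It also gives the exact ratio of BR$k$ on quasi-bipartite networks, which tends to $\pi^2/6$.
* Let GL$k$ be the greedy form of the preliminary phase, defined in Section 2. For every $k\ge6$ and every tie-breaking rule, its ratio is at least $1+\frac{\ln 40}{8}>1.461$. Repeated preliminary phases approach the same bound if the weight starts at 4 or more and decreases slowly enough. This remains true if an exact algorithm is then run on the enlarged terminal set.
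* For every $k\ge3$ and every tie-breaking rule, the ratio of LCA$k$ exceeds 1.301.
* For large $k$, both GL$k$ and LCA$k$ have ratio below 1.508, provided that they examine all trees on at most $k$ terminals.

So neither larger trees nor ever finer iteration brings the method of [10] down to $\ln 4$, and no analysis of LCA$k$ can match the guarantee of [13].

Section 2 recalls the heuristics, and Section 3 develops a tool for bounding gains. Sections 4, 5 and 6 contain the three constructions. The upper bound is proved in Section 7.

## 2 The Heuristics

Let $X\supseteq S$ be the current terminal set. A *$k$-tree* is a tree in the shortest-path metric with at most $k$ leaves. Its leaves are terminals, and its inner vertices (Steiner points) are non-terminals of degree at least 3. As in the definition of relative gain in [10], it need not be the shortest tree on its leaves. Its *loss* $\ell(\tau)$ is the least length of a subforest joining every Steiner point to a leaf.

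Let $M$ be the current spanning tree of $X$. It is a minimum spanning tree, possibly after some short artificial edges have been added. For $z\subseteq X$, let $\Delta(z)$ be the decrease in the minimum spanning tree length caused by contracting $z$. Suppose the edges of $M$ of length at most $t$ form $c_t(z)$ components meeting $z$. Then Kruskal's algorithm gives

$$\Delta(z)=\int_0^\infty (c_t(z)-1)\,dt. \tag{1}$$

Consequently, if sets $z_i$ form a connected hypergraph covering $z$, then

$$\Delta(z)\le\sum_i\Delta(z_i). \tag{2}$$

Also $\Delta(\{u,v\})\le d(u,v)$. The *gain* of a $k$-tree $\tau$ with leaf set $z$ is $g(\tau)=\Delta(z)-d(\tau)$.

**BR$k$** evaluates the $i$-tuples of terminals for $i=3,\dots,k$, in any order for each $i$. Suppose the best tree on a tuple $z$ has gain $g>0$. The $i-1$ edges of $M$ that contraction of $z$ would remove are replaced by artificial edges spanning $z$. Each new edge is shorter by $g$ than the edge it replaces, and $z$ is pushed on a stack. Afterwards the tuples are popped and their old edges restored. A tuple is accepted if all its new edges lie in the current minimum spanning tree. Otherwise its new edges are deleted. The output consists of the accepted trees and the remaining spanning tree edges.

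**CA$(l,k)$** runs BR$l$ with $g-\ell$ in place of $g$. It adds the Steiner points of the accepted trees to the terminal set and then runs BR$k$.

**GL$k$** repeatedly takes a $k$-tree of positive gain maximizing $g/\ell$ and adds its Steiner points to $X$. When no gain is positive, it outputs a minimum spanning tree of $X$. Thus it combines the update of [10] with the selection rule of [14].

**LCA$k$** uses the same selection rule but keeps $X=S$. It contracts the loss forest of the chosen tree and offers the remaining edges to $M$ as artificial edges. It outputs a minimum spanning tree of the union of the chosen trees and the complete graph on $S$.

## 3 Bounding the Gain

Call a tree *marked* if some of its edges are marked and these join every vertex of degree at least 3 to a leaf.

Given a $k$-tree $\tau$, replace each edge by its own copy of a shortest path of the network. Mark the edges that come from the loss forest, and cut the tree at every copy of a terminal. The resulting marked trees are the *pieces* of $\tau$. A piece has at most $k$ leaves. All of them lie at terminals, possibly with repetitions, and its inner vertices lie at non-terminals.

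The *$r$-price* of a piece is its length plus $r$ times its marked length. The $r$-prices of the pieces add up to $d(\tau)+r\ell(\tau)$. By (2), to prove $g(\tau)\le r\ell(\tau)$ it suffices to show that each piece has $r$-price at least $\Delta(z)$, where $z$ is its set of terminals. This always holds if $|z|\le2$.

Let $D$ be a tree, $z$ a set of at least two of its leaves, and $D_z$ the subtree they span. A *routing* of $D_z$ is a family of directed paths ending in $z$ with two properties:

* exactly $\deg_{D_z}(v)-2$ paths start at each inner vertex $v$;
* no edge is used in both directions.

In particular, paths with different starting points have different first edges. Let $y_e$ be the number of paths through an edge $e$.

**Lemma 1** *Let numbers $r_e\ge0$ be given on the edges of $D$. Map the vertices of a marked tree $\sigma$ to vertices of $D$, so that the leaves are mapped onto $z$. Let each edge of $\sigma$ pay for every edge $e$ between the images of its ends. It pays $(1+r_e)d(e)$ if it is marked and $d(e)$ otherwise. Then, for some routing, the total payment is at least*

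$$d(D_z)+\sum_{e\in D_z} d(e)\min(y_e,r_e).$$

Proof. By unmarking edges, we may assume that every component of the marked forest contains exactly one leaf of $\sigma$. A leaf without a marked edge counts as a component. The unmarked edges form edge-disjoint paths between these components, and so define a connected graph on $z$. Let $Z$ be a spanning tree of this graph.

Let $e\in D_z$ split $z$ into $A$ and $z\setminus A$, and let $\mu$ edges of $Z$ cross this cut. If a marked edge pays for $e$, then $e$ receives at least $(1+r_e)d(e)$. Otherwise every component is mapped to the side of its leaf, and $e$ receives at least $\mu\, d(e)$. Put

$$y(A)=1+\sum_{t\in A}(\deg_Z t-2).$$

At most $|A|-1$ edges of $Z$ lie inside $A$, so $y(A)\le\mu-1$. The same holds for $y(z\setminus A)=-y(A)$. Hence $e$ receives at least $(1+\min(|y(A)|,r_e))\,d(e)$.

Send $y(A)$ units of flow along $e$ towards $A$. An inner vertex of degree $\delta$ then has net outflow $\delta-2$, and a leaf $t$ absorbs $\deg_Z t-1\ge0$ units. This integral flow splits into the paths of a routing. $\diamondsuit$

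To estimate the sum in Lemma 1, we let each path put a weight of at most 1 on each of its edges, with total weight at most $r_e$ on $e$. A path *collects* its weighted length, and the sum is at least the total collected.

For example, suppose $D$ has unit edges and degrees at most 3, and let $r\le1$. Putting weight $r$ on first edges shows that a piece lying in $D$ has $r$-price at least

$$d(D_z)+r(|z|-2). \tag{3}$$

## 4 The Combined Algorithm

Put

$$b_k=\sum_{m=1}^{k-1}\frac1{m^2}+\frac1{k-1}.$$

Then $b_k>\pi^2/6$ and $b_k\to\pi^2/6$. A network is *quasi-bipartite* if no two non-terminals are adjacent.

**Theorem 1** *Let $k\ge3$ and $l\ge4$. Even on quasi-bipartite networks, the performance ratio of BR$k$ and of CA$(3,k)$ is at least $b_k$, and that of CA$(l,k)$ is at least*

$$b_l-\frac54+\frac23\,b_k>\frac{5\pi^2}{18}-\frac54 .$$

Proof. In *round* $(\alpha,m)$ the algorithm evaluates $(m+1)$-tuples by the *value* $g-\alpha\ell$. The first pass has the rounds $(1,3),\dots,(1,l-1)$, and the second has $(0,2),\dots,(0,k-1)$. For BR$k$ and CA$(3,k)$ only the second list is present. Number the rounds $p=1,\dots,P$. For a small $\eta>0$ put $\lambda_p=1+p\eta$. Within a pass put $w_m=(m+1+\alpha)/m$, so that $w_{\alpha+1}=2$.

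*The sets.* Let $U=\{1,\dots,n\}$, where $n$ is sufficiently divisible. Pass $\alpha$ works on a set $U_\alpha$, with $U_1=U$. For its rounds choose nested sets

$$U_\alpha\supset C_{\alpha+2}\supset C_{\alpha+3}\supset\cdots,\qquad |C_m|=|U_\alpha|/m,$$

and put $C_m=\emptyset$ after its last round. The set $U_0$ is $U$ without the set $C_3$ of the first pass. For each round choose

* a partition of $U_\alpha$ into $m$-sets, the *probes*, each containing exactly one element of $C_m$;
* a partition of $C_m\setminus C_{m+1}$ into $m$-sets, the *blockers*.

List all probes, all blockers and $U$ itself as $Q_1,Q_2,\dots$. Take a prime $N$ larger than $n$ and than the length of this list. Replace $U$ by $U\times\mathbb Z_N$, and replace $Q_i$ by the $N$ sets $\{(u,x+iu):u\in Q_i\}$, $x\in\mathbb Z_N$. The partitions keep their properties, and now two sets share at most one element. We keep the old notation for the enlarged sets.

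*The network.* The terminals are the elements of $U$ and a hub $o$, which is joined to each of them by an edge of length 2. Every listed set $Q$ gets a star, whose new center is joined to $Q\cup\{o\}$ by legs of equal length. This length is $\lambda_{P+1}$ for the $N$ sets of size $n$, so $s\le N(n+1)\lambda_{P+1}$. It is $\lambda_p$ for the blockers of round $p$. For the probes it is fixed below and exceeds $\lambda_{P+1}$.

*The run.* At the start of pass $\alpha$ we may take $M$ so that every $u\in U_\alpha$ is a leaf joined to $o$ at cost 2. In the second pass, the other edges of $M$ will be the legs of the first-pass blockers. In each round we evaluate the probes first and then the blockers, always together with $o$. The artificial edges are taken parallel to the edges $ou$.

Before round $p=(\alpha,m)$, the edges $ou$ with $u\in U_\alpha$ will cost $w_{m-1}+O(\eta)$. The largest of these costs, say $W$, will be attained on all of $C_m$. Choose the legs of each probe so that its star has value exactly $W-\lambda_{p+1}w_m>0$. As $\eta\to0$, the quantity $d+\alpha\ell$ of this star tends to

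$$(m-1)w_{m-1}+w_m=m+\alpha+w_m .$$

This lies strictly between $m+1+\alpha$ and $m+2+\alpha$. In particular, the legs exceed $\lambda_{P+1}$ for small $\eta$.

After the probes, the largest edge of $M$ costs $\lambda_{p+1}w_m$. Each blocker then has value $(m+1+\alpha)\eta>0$. The blockers do not touch $C_{m+1}$, so the assumption holds for the next round. Two claims show that this is a legal run.

**Claim 1** *The star of a probe or blocker is the best tree on its tuple.*

Proof. Cut any tree on the tuple at the original terminals. Each part is an edge $ou$ or lies on one star. A part with $j\ge2$ distinct terminals has $\alpha$-price at least $j$, and at least $j+\alpha$ if $j\ge3$.

A part containing the whole tuple must lie on the tuple's own star, and it costs at least as much as that star. Otherwise there are at least two parts with $j_i\ge2$, and $\sum(j_i-1)\ge m$. Their total price is at least $\min(m+2+\alpha,\,2m)=m+2+\alpha$, which is more than the star costs. $\diamondsuit$

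**Claim 2** *After the blockers of round $p=(\alpha,m)$, no $(m+1)$-tree has positive value.*

Proof. Consider a piece with $j+1$ terminals, $2\le j\le m$, on a star with legs $\lambda$. Its $\alpha$-price is at least $(j+1+\alpha)\lambda=jw_j\lambda$. If $\lambda\ge\lambda_{p+1}$, this is at least $j$ times the largest edge of $M$, and hence at least $\Delta$.

Otherwise the star belongs to a blocker of a round $p'=(\alpha,m')$ with $p'\le p$. This round is in the same pass, because the centers of first-pass blockers are terminals in the second. Then $j\le m'$. The edges from $o$ to this blocker cost at most

$$\lambda_{p'+1}w_{m'}-(m'+1+\alpha)\eta\le\lambda_{p'}w_{m'}\le\lambda w_j ,$$

so the price is again at least $\Delta$. $\diamondsuit$

The same estimate, with $w_2=2$, shows that the first pass discards all triples.

All artificial edges are parallel to edges $ou$. Hence a tuple is accepted exactly when it shares no element of $U$ with a tuple accepted before it during popping. By downward induction on $m$, the blockers of round $(\alpha,m)$ are accepted, the accepted sets then cover exactly $C_m$, and all probes of the round are rejected.

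Let $K\in\{l,k\}$ be the size bound of the pass. As $\eta\to0$, the cost of its blockers per element of $U_\alpha$ tends to

$$\sum_{m=\alpha+2}^{K-2}\Big(\frac1m-\frac1{m+1}\Big)\frac{m+1}{m}+\frac{K}{(K-1)^2}=b_K-\sum_{m=1}^{\alpha+1}\frac1{m^2}.$$

In the second pass, half of $U_0$ stays joined to $o$ at cost 2. So this pass contributes $b_k|U_0|$. If $l\ge4$, the first pass contributes $(b_l-\frac54)|U|$, and $|U_0|=\frac23|U|$. Otherwise $U_0=U$. Letting $n\to\infty$ proves the theorem. $\diamondsuit$

**Corollary 1** *On quasi-bipartite networks, the performance ratio of BR$k$ is exactly $b_k$.*

Proof. Let $t_i$ be the least total length of a family of $i$-trees connecting $S$. By [2], the output is at most

$$\sum_{i=2}^{k-1}\frac{t_i}{i(i-1)}+\frac{t_k}{k-1}.$$

Split each star of an optimal tree into stars with at most $i$ legs, each using a copy of the shortest leg. This gives $t_i\le\frac{i}{i-1}s$, and the bound becomes $b_ks$. $\diamondsuit$

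## 5 Iterating the Preliminary Phase

**Theorem 2** *For every $k\ge6$ and every tie-breaking rule, the performance ratio of GL$k$ is at least $1+\frac{\ln40}{8}$.*

The network contains a short tree $T$ and a decoy tree $H$. The heuristic is led down $H$ in tiny steps. Each step has a slightly better quotient $g/\ell$ than anything available in $T$.

**The network.** Let $n$ be divisible by 5, and let $\eta=1/N$ for an integer $N\ge9$. Put

$$\omega=4-\eta,\qquad \beta(w)=\max(w/2,\;w-2).$$

The tree $T$ has unit edges. It consists of a path $x_1\dots x_n$, edges $x_jv_j$, and a complete binary tree of depth 2 below each $v_j$. Its $4n$ leaves are terminals. The four leaves below $v_j$ form a *bunch*, and two leaves with a common parent form a *pair*. One leaf of each pair is its *representative*. The two representatives of a bunch are also joined by an edge of length $\omega$.

The tree $H$ is rooted at one further terminal $o$. The root has *level* $7-\eta$, and levels drop by $\eta$ along each edge. Divide the bunches into groups of five. For each group, a path called a *trunk* descends from $o$ to level $\omega$. From its end five *branches*, one for each bunch of the group, descend to level 2.

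The root serves all bunches, any other trunk vertex serves its five bunches, and any other branch vertex serves one. A vertex of level $w$ has *legs* of length $w$ to all representatives in the bunches it serves. An edge of $H$ descending from level $w$ has length

$$\frac{5\eta}{\beta(w+\eta)}\ \text{ on a trunk},\qquad \frac{2\eta}{\beta(w+\eta)}\ \text{ on a branch}.$$

These lengths lie between $\eta$ and 1. The tree $T$ and one leg of $o$ give $s\le8n+6$.

**The states.** For a level $W>2$, a *$W$-state* is a terminal set consisting of $S$, all vertices of $H$ of level at least $W$, and a proper subset of those of level $W-\eta$. The remaining vertices of level $W-\eta$ are the *next vertices*, and the edges to their parents are the *next edges*. The initial set $S$ is a $(7-\eta)$-state. The *2-state* is $S\cup V(H)$. In a $W$-state put

$$r=\beta(W)-1,\qquad\theta=\beta(W+\eta)-1>r .$$

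**Lemma 2** *In a $W$-state with $W>2$, some 6-tree has $g/\ell\ge\theta$.*

Proof. Take a next vertex $v$ with parent $u$. If $v$ is on a trunk, join it to $u$ and to one representative from each of its $j=5$ bunches. Otherwise join it to $u$ and to its $j=2$ representatives.

We check that each of these bunches (in the second case, pairs) is at distance at least $W$ from all other terminals. This is clear for routes in $T$ and for the edge of length $\omega$. Edges of $H$ have length at least $\eta$, so a route through a leg to a vertex of level $w$ has length at least $w$. The first terminal of $H$ on such a route has level at least $W$. A route that instead leaves $H$ by another leg has length at least 4. If it ends in another bunch, it passes a trunk vertex and has length at least $2\omega>7$.

By (1), our star therefore has $\Delta\ge jW$. With $\varepsilon=j\eta/(1+\theta)$, its length is at most $\varepsilon+j(W-\eta)$ and its loss is at most $\varepsilon$. So its gain is at least $j\eta-\varepsilon=\theta\varepsilon$. $\diamondsuit$

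**Lemma 3** *In a $W$-state, every $k$-tree, for any $k$, satisfies $g\le r\ell+(\theta-r)\ell^*$. Here $\ell^*$ is the length of the marked copies of next edges in its pieces.*

Proof. Modify the $r$-price by charging a marked next edge $1+\theta$ times its length. Then a marked edge of $H$ with a non-terminal end costs at least $5\eta$ on a trunk and at least $2\eta$ on a branch. We show that every piece with terminal set $z$, $|z|\ge3$, has price at least $\Delta(z)$.

*Case 1. The piece lies in $T$.* Let $z$ meet $m$ bunches. Let it meet both pairs in $m_2$ of them, and let it contain $m_1$ whole pairs. Then $|z|=m+m_2+m_1$. Edges of length at most $W$ connect all terminals, so (1) gives

$$\Delta(z)\le W(m-1)+\min(W,4)\,m_2+2m_1. \tag{4}$$

We have $d(T_z)\ge4m-1+2m_2+m_1$ for $m\ge2$, and $d(T_z)=4+m_1$ for $m=1$.

Suppose $W\le4$, so that $W=2+2r$ with $r\le1$. For $m=1$, the bound (3) minus the right side of (4) equals $(1-r)(2-m_1)\ge0$. For $m\ge2$, this difference is at least

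$$2m+1-(1-r)m_1-r(m+m_2)\ge1,$$

since $m_1\le2m$ and $m_2\le m$.

For $4\le W\le7$ we have $r=W-3$. The price of a fixed piece and the right side of (4) are both linear in $W$, so it remains to compare them at $W=7$, $r=4$. For $m=1$ the right side of (4) is constant, so let $m\ge2$. A routing must then collect $3(m-2)+2m_2+m_1$.

Its paths start at $m-2$ vertices of height 3, at $m_2$ vertices of height 2, and at $m_1$ vertices of height 1. Let a path starting at height $h$ put weight 1 on its first $h$ edges. There is one exception: a path from $x_{j\pm2}$ whose third edge is $x_jv_j$ puts $\frac12$ there and $\frac12$ on its last edge. Each path collects its height, as required.

An upward edge carries weight at most 1. The other edges carry at most 4, as the following table shows. Here $c$ is a child of $v_j$.

| directed edge | weight 1 from paths starting at | weight $\frac12$ from |
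|---|---|---|
| $x_j\to x_{j+1}$ (and symmetrically) | $x_j,\ x_{j-1},\ x_{j-2},\ v_j$ | none |
| $x_j\to v_j$ | $x_j,\ x_{j\pm1}$ | $x_{j\pm2}$ |
| $v_j\to c$ | $v_j,\ x_j,\ x_{j\pm1}$ | none |
| $c\to$ leaf | $c,\ v_j,\ x_j$ | $x_{j\pm2}$ |

In the remaining cases, the inner vertices of the piece lie in one component of $H-X$. Let $u$ be the terminal just above this component, and let $W'\le W$ be its level. All representatives in $z$ are within distance $W'$ of $u$.

*Case 2. The component lies within one branch.* Here $W\le4$, the set $z$ consists of $u$ and two representatives, and $\Delta(z)\le2W'$.

Let $D$ be a star with segments of length 2 to the representatives and a segment of length $W'-2$ to $u$. Map a vertex of level $w$ to the point of the last segment at distance $w$ from the representatives, subdividing $D$ there. This map increases no length. As $d(D)=W'+2$, the price must exceed $d(D)$ by $W'-2$.

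If some leg is marked, its surcharge is at least $2r=W-2$, which suffices. Otherwise the price covers the payment in Lemma 1 with all $r_e=1$. The single path of the routing then collects at least $\min(2,W'-2)=W'-2$.

*Case 3. The component contains a part of a trunk.* Here $1\le r=W-3\le4$. Put $h=W'-\omega$, so that $h\le r-1+\eta$ and $h\le\omega$.

Let $D$ have a center $c$, a segment $cu$ of length $h$, and five segments $cc_i$ of length $\omega-2$. Join each $c_i$ to the two representatives of its bunch by segments of length 2. Map a vertex of level $w$ to the point above the representatives it serves, at distance $w$ from them. Put $r_e=4$ on $cu$ and $r_e=r$ elsewhere.

The price of each edge covers its payment in Lemma 1, except possibly for a marked leg at a trunk vertex. Unmark each such leg, and attach its trunk end by a marked edge to a new leaf mapped to $u$. The result is still a marked tree. The new edge pays at most

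$$5h\le5(r-1+\eta)\le r\omega,$$

because $r\le4$ and $\eta\le\frac19$. The former surcharge of the leg covers this payment. Adding $u$ to $z$ does not decrease $\Delta(z)$.

Let $c$ have degree $m$ in $D_z$, so $2\le m\le6$. Let $z$ contain both representatives of $m_2$ bunches. Then

$$\Delta(z)\le W'(m-1)+\omega m_2,\qquad d(D_z)\ge\omega(m-1)+h+2m_2 .$$

So it suffices that each of the $m_2$ paths from the vertices $c_i$ collects $\omega-2$, and that each of the $m-2\le4$ paths from $c$ collects $h$.

A path from $c_i$ puts weight 1 on its first segment. A path from $c$ to $u$ puts weight 1 on $cu$. Any other path from $c$ puts $r/4$ on its first segment and $(r-1)/4$ on its second. It collects

$$(2-\eta)\frac r4+\frac{r-1}2\ge r-1+\eta\ge h .$$

No segment carries more than its $r_e$. $\diamondsuit$

Proof of Theorem 2. In a $W$-state with $W>2$, Lemmas 2 and 3 show that the largest quotient is $\theta>0$. They also show that every tree attaining it has $\ell^*=\ell$. Every Steiner point is an end of a marked edge, so the Steiner points of such a tree are next vertices.

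Thus GL$k$ moves from state to state until $X=S\cup V(H)$. There $r=0$ and $\ell^*=0$, so it stops. Distances below 2 between terminals occur only along $H$. Hence the output has length at least $d(H)+8n$. As $\eta\to0$,

$$\frac{d(H)}n\longrightarrow\int_4^7\frac{dw}{w-2}+\int_2^4\frac{4\,dw}{w}=\ln40 .$$

Since $s\le8n+6$, the theorem follows. $\diamondsuit$

The example is not tied to the greedy rule. Call an *$\alpha$-pass* any procedure that selects $k$-trees having $g>\alpha\ell$ at its start and makes their Steiner points terminals. It must select at least one such tree if one exists. BR$k$ run with $g-\alpha\ell$ is an $\alpha$-pass, and the preliminary phase of [10] is the case $\alpha=1$.

**Corollary 2** *For every $\epsilon>0$ there are a network and a number $\delta>0$ with the following property. Let $k\ge6$, and run any $\alpha$-passes whose weights decrease from at least 4 to 0 in steps of at most $\delta$. Then even a shortest Steiner tree for the final terminal set has length at least $(1+\frac{\ln40}{8}-\epsilon)s$.*

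Proof. Fix $n$ and $\eta$ according to $\epsilon$. There are finitely many states and trees. So there is $\gamma>0$ such that, in each state, every quotient above $\theta-\gamma$ equals $\theta$. We also take $\gamma$ smaller than all values of $\theta$ and all gaps between them. Put $\delta=\gamma/(|V(H)|+1)$.

In a $W$-state, a pass with $\alpha\ge\theta$ does nothing. A pass with $\theta-\gamma<\alpha<\theta$ adds at least one next vertex and nothing else. At least $|V(H)|$ weights fall into this interval, so the level is completed.

Hence the final set is $S\cup V(H)$. By Lemma 3, no tree of any size has positive gain there. By (2), its minimum spanning tree is a shortest Steiner tree for it. $\diamondsuit$

## 6 The Loss-Contracting Algorithm

**Theorem 3** *For every $k\ge3$ and every tie-breaking rule, the performance ratio of LCA$k$ is at least*

$$1+\frac13\sum_{j\ge0}\frac1{3^j+1}>1.301 .$$

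*This also holds if the algorithm examines only a shortest tree on each tuple.*

Proof. Let $n=3^h$ and let $\eta>0$ be small. The *comb* consists of a path $x_1\dots x_n$ and edges $x_ia_i$, all of unit length. The terminals are the $a_i$, so $s\le2n-1$. Add edges $a_ia_{i+1}$ of length $3-\eta$.

For $0\le j<h$, cut the sequence of terminals into intervals of size $3^{j+1}$. Each interval gets a star of *rank* $j$ on the middle terminals of its three thirds. The legs have lengths $2$, $2$ and

$$\lambda_j=\frac{2(1-\eta)}{1+3^{-j}}\ge1-\eta .$$

All distances between terminals are at least $3-\eta$. Accepting a star joins its terminals by artificial edges of length 2.

Suppose the accepted trees are all stars of rank below $j$ and a proper subset of those of rank $j$. The edges of length 2 in $M$ then partition the terminals into intervals of size at least $3^j$. If $z$ meets $c$ of these intervals, then

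$$\Delta(z)=2(|z|-1)+(1-\eta)(c-1).$$

Put $r=3^{-j}$. An unaccepted star of rank $j$ has quotient $r$, and all other stars have smaller quotients.

Consider a piece in the comb. Its terminals span a part of the path of length

$$L\ge\max\{|z|-1,\ (c-2)3^j+1\}\ge(1-r)(|z|-1)+c-2+r .$$

By (3), its $r$-price is at least $|z|+L+r(|z|-2)\ge2(|z|-1)+c-1$. It is also at least $2|z|-1$. So it is strictly greater than $\Delta(z)$.

Hence no $k$-tree has quotient above $r$. If $\tau$ attains $r$, then (2) is an equality and each piece has price equal to its $\Delta$. Such a piece is an edge or lies on a star, and its leaves are distinct terminals. With two or more such pieces we would have $\sum(|z_i|-1)>|z|-1$, where $z$ is the leaf set of $\tau$. Small values of $t$ in (1) would then make (2) strict. So $\tau$ is an unaccepted star of rank $j$.

Each star is also the unique shortest tree on its triple. A single piece in the comb has length at least $3+2\cdot3^j$. Two pieces that each join distinct terminals have total length at least $6-2\eta$. Both bounds exceed $4+\lambda_j$.

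Thus the algorithm accepts all stars. After that $c=1$ for every $z$, and no gain is positive. The legs form a spanning tree, and they are shorter than all edges between terminals. So the output has length

$$\sum_{j<h}\frac{n}{3^{j+1}}\,(4+\lambda_j).$$

Divide by $2n$, and let $\eta\to0$ and $h\to\infty$. $\diamondsuit$

## 7 An Upper Bound

We now show that Theorem 2 is within 0.047 of the truth for large $k$. The improvement over [14] comes from trees that are longer than necessary but have a smaller loss. We build them from the random witness paths of Byrka et al. [4], cut by levels as in [3].

**Lemma 4** *Suppose that $g\le r\ell$ for all $k$-trees. Let $\sigma$ be a tree whose vertices are placed at arbitrary vertices of the network, with metric edge lengths. Let at most $k$ of its vertices be designated, and let their places form a terminal set $z$. If a forest $F\subseteq\sigma$ joins every vertex to a designated one, then $\Delta(z)\le d(\sigma)+r\,d(F)$.*

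Proof. Take a counterexample with the fewest vertices. Each of the following steps would give a smaller one.

* An undesignated leaf can be deleted.
* An undesignated vertex of degree 2 can be suppressed. The new edge belongs to $F$ if both old edges did.
* At an inner vertex placed at a terminal, we can split $\sigma$, designate this vertex in every part, and apply (2). All leaves are designated, so every part has at most $k$ designated vertices.
* Two vertices with the same place can be identified. We then delete an edge of the resulting cycle, outside $F$ if possible.

If no step applies, $\sigma$ is a single vertex or a $k$-tree with $\ell(\sigma)\le d(F)$. Neither is a counterexample. $\diamondsuit$

**Lemma 5** *If $k\ge2^q$ for an integer $q\ge1$, and $g\le r\ell$ for all $k$-trees, then*

$$\Delta(S)\le\Big(\sum_{j\ge1}2^{-j}\min(j,1+r)+\frac3q\Big)s .$$

Proof. By (2), we may treat each full component of a shortest Steiner tree for $S$ separately. Using edges of length zero, turn the component into a rooted binary tree whose leaves are its terminals.

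Each inner vertex chooses one of its two downward edges uniformly at random. For an inner vertex $v$, let $P_v$ be the path through $v$ that goes to both children and then follows chosen edges down to two leaves. These paths connect all the leaves. An edge $e$ lies on $P_v$ for its $\mu(e)$ nearest ancestors $v$, where $\Pr[\mu(e)\ge j]\le2^{1-j}$.

Pick a random residue modulo $q$, and cut above the inner vertices whose depth has this residue. This partitions the inner vertices into blocks of size less than $2^q$. For a block $B$, the end pairs of the paths $P_v$, $v\in B$, form a spanning tree on a set $z_B$ of $|B|+1\le k$ terminals.

Let $\mu_B(e)$ count these paths through $e$, and call $e$ *shared* if $\mu_B(e)>1+r$. A shared edge is a chosen edge, and all paths through it continue to the same leaf. So the shared edges form disjoint paths rising from leaves.

Let $F$ consist of one copy of each shared edge. For each $v\in B$, add one edge in place of the unshared middle part of $P_v$. This gives a tree, and Lemma 4 yields

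$$\Delta(z_B)\le\sum_e d(e)\min(\mu_B(e),1+r).$$

Sum over the blocks. The coefficient of $d(e)$ is $\min(\mu(e),1+r)$ unless its $\mu(e)$ ancestors lie in different blocks. That event has probability at most $(\mu(e)-1)/q$ and adds at most $\mu(e)-1$. Since $\sum_j2^{-j}(j-1)^2=3$, taking expectations and using (2) proves the lemma. $\diamondsuit$

**Theorem 4** *If the quotient is maximized over all $k$-trees, then GL$k$ and LCA$k$ have performance ratio at most*

$$1+\sum_{j\ge1}2^{-j}\ln j+\frac3{\lfloor\log_2k\rfloor}=1.5078\ldots+\frac3{\lfloor\log_2k\rfloor}.$$

Proof. We account for the loss as in [14]. Let step $i=1,\dots,N$ have loss $\ell_i$ and quotient $r_i$, and put $L_i=\ell_1+\dots+\ell_i$. For LCA$k$, let $m_i$ be the length of $M$ after step $i$. For GL$k$, let $m_i$ be this length minus $L_i$.

In both cases $m_{i-1}-m_i\ge(1+r_i)\ell_i$, and the output is at most $m_N+L_N$. Moreover, $m_i\le\Delta(S)$ after step $i$. For GL$k$ this holds because the loss forests join all new terminals to $S$.

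Since $\frac1{1+r_i}=\int_{r_i}^\infty\frac{dr}{(1+r)^2}$, the output is at most

$$\int_0^\infty\Big(m_N+\sum_{i:\,r_i\le r}(m_{i-1}-m_i)\Big)\frac{dr}{(1+r)^2}.$$

Fix $r$. Let $i$ be the first step with $r_i\le r$, or $i=N+1$ if there is none. The bracket is at most $m_{i-1}$, and Lemma 5 applies after step $i-1$. It remains to note that

$$\int_0^\infty\frac{\min(j,1+r)}{(1+r)^2}\,dr=1+\ln j .\qquad\diamondsuit$$

## 8 Open Problems

Apart from Corollary 1, our bounds do not match. The limiting ratio of GL$k$ lies between 1.461 and 1.508, and that of LCA$k$ between 1.301 and 1.508. The construction of Section 5 needs accepted Steiner points to become terminals, so it does not apply to LCA$k$. We do not know on which side of $\ln4$ the ratio of LCA$k$ lies.

We also do not know whether Theorem 4 holds when only shortest trees are examined, as in [12]. Finally, Corollary 2 needs slowly decreasing weights. It does not cover the short weight sequences of [11] and [8], for which a lower bound above $\ln4$ remains open.
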